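\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\mathrm{Cut}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}

\title[A short proof of the consistency of graph cuts]{A Short Proof of the Consistency of Cheeger and Ratio Graph Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{balanced cut, consistency, random geometric graph, total variation, randomized rounding}
\subjclass{62H30, 62G20, 49J55, 60D05}

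\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Garc\'ia Trillos, Slep\v{c}ev, von Brecht, Laurent and Bresson that optimal Cheeger and ratio cuts of a random geometric graph converge to optimal cuts of the sampled measure. One argument covers two-way and multiway cuts, in every dimension $d\ge2$, for all radii $\veps_n\to0$ with $n\veps_n^d\gg\log n$. The main simplification is to discretize a continuum partition by randomized rounding, instead of restricting it to the sample. Both the upper and the lower bound then follow from one count of the sample points in small cells. Beyond basic real analysis, we use only Chernoff's bound and the extension and compactness theorems for $BV$ functions.
\end{abstract}

\maketitle

\section{Introduction}

A common way to cluster data is to join nearby points by edges and to look for a partition of the resulting graph that cuts few edges and has no very small part. The Cheeger cut and the ratio cut are two standard objectives of this kind. If the data are drawn from a measure $\nu$, one hopes that the optimal partitions approach a partition determined by $\nu$ as the sample grows. This property, \emph{consistency}, was proved by Garc\'ia Trillos, Slep\v{c}ev, von Brecht, Laurent and Bresson \cite{GSBLB}. The purpose of the present paper is to give a simpler proof of their theorem.

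\medskip
\textbf{Background on earlier proofs.}
Arias-Castro, Pelletier and Pudlo \cite{ACPP} obtained consistency when the minimization is restricted to a family of regular sets. The proof for the unrestricted problem in \cite{GSBLB} has three substantial ingredients. The first is a sharp bound on the $\infty$-transportation distance between $\nu$ and its empirical measure \cite{W8}. The second is the $\Gamma$-convergence and compactness theory of \cite{GTS} for nonlocal and graph total variations. The third is the approximation of sets of finite perimeter by smooth sets and, for multiway cuts, of partitions by piecewise smooth ones.

M\"uller and Penrose \cite{MP} removed the first ingredient for two-way cuts, and thereby reached the range $n\veps_n^d\gg\log n$ also for $d=2$. They count points in boxes much smaller than $\veps_n$, modify an optimal cut by a local optimization until it nearly respects the boxes, and then quote the nonlocal theory of \cite{GTS}. Caroccia, Chambolle and Slep\v{c}ev \cite{CCS} simplified the use of boxes by transporting a slightly perturbed measure onto the sample. Garc\'ia Trillos, Murray and Thorpe \cite{GMT} used such a perturbation to obtain rates on closed manifolds. The usual upper bound restricts a continuum set to the sample. It needs either smooth approximation or a separate concentration estimate for a $U$-statistic, as in \cite{GSB,GMT}.

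We keep the cell counts of \cite{MP,CCS} and simplify the rest in two ways.
\begin{itemize}
\item We label each data point by the continuum label of an independent random point near it. The expected cut is an explicit integral, and the same formula yields the lower bound. No smooth approximation of sets, $U$-statistic estimate or local optimization is needed, and the number of clusters plays no role.
\item We prove what is needed about the nonlocal functional directly, one direction at a time. We do not approximate the kernel or the density by more regular ones, and we do not reduce to a smooth domain.
\end{itemize}
Randomized rounding goes back to Raghavan and Thompson \cite{RT}. It is familiar for dense graph limits \cite{BCLSV}, where Khetan and Mj \cite{KM} applied it to Cheeger constants; see also \cite{JLMSS}. We have not seen it used for the present problem. The sources of the analytic arguments are given in Section \ref{sec:nonlocal}.

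\subsection{Graph partitioning}
Let $X_n=\{\x_1,\dots,\x_n\}$ carry symmetric weights $w_{ij}\ge0$, and let $\nu_n$ be the uniform probability measure on $X_n$. For $Y\subset X_n$ put $\cut(Y,Y^c)=\sum_{\x_i\in Y}\sum_{\x_j\notin Y}w_{ij}$. Fix an integer $R\ge2$ and a continuous \emph{balance function} $b:[0,1]\to[0,\infty)$ such that, for some constant $L$,
\begin{equation}\label{eq:b}
0<b(t)\le Lt\qquad\text{for }0<t<1.
\end{equation}
The discrete problem is to minimize
\begin{equation}\label{eq:Fn}
F_n(\cY)=\sum_{r=1}^R\frac{\cut(Y_r,Y_r^c)}{b(\nu_n(Y_r))}
\end{equation}
over partitions $\cY=(Y_1,\dots,Y_R)$ of $X_n$ into nonempty sets. This includes the three problems of \cite{GSBLB}, with the same normalization:
\begin{itemize}
\item the Cheeger cut, for $R=2$ and $b(t)=2\min(t,1-t)$;
\item the ratio cut, for $R=2$ and $b(t)=4t(1-t)$;
\item the multiway ratio cut, for $b(t)=t$.
\end{itemize}

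\subsection{Continuum partitioning}\label{sec:cont}
Throughout, $D\subset\R^d$, $d\ge2$, is a bounded connected open set with Lipschitz boundary. The probability measure $\nu$ on $D$ has a continuous density $\rho$ with $0<\lambda\le\rho\le\Lambda$. The continuum problem is to minimize
\begin{equation}\label{eq:F}
F(\cA)=\sum_{r=1}^R\frac{\cut_\rho(A_r,A_r^c)}{b(\nu(A_r))}
\end{equation}
over partitions $\cA=(A_1,\dots,A_R)$ of $D$ into Borel sets of positive measure. For a smooth set $A$, the quantity $\cut_\rho(A,A^c)$ is the integral of $\rho^2$ over $\partial A\cap D$. The general definition is in Section \ref{sec:TV}.

\subsection{Consistency of partitioning of data clouds}
Let $\x_1,\x_2,\dots$ be independent with law $\nu$; they are almost surely distinct. Given a kernel $\eta$, we take $w_{ij}=\eta(|\x_i-\x_j|/\veps_n)$, where the radii $\veps_n>0$ satisfy
\begin{equation}\label{eq:eps}
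\veps_n\to0\qquad\text{and}\qquad \frac{n\veps_n^d}{\log n}\to\infty .
\end{equation}

\textbf{Informal statement of the main result.} \emph{Almost surely, the rescaled minimum of $F_n$ tends to the minimum of $F$, and minimizers of $F_n$ approach minimizers of $F$.}

\subsection{Outline}
Section \ref{sec:tiles} defines convergence of partitions and attaches a small tile of $D$ to each data point. Section \ref{sec:TV} lists the facts about $BV$ functions that we use, and Section \ref{sec:main} states the theorem. Section \ref{sec:nonlocal} treats the nonlocal total variation. Section \ref{sec:proof} contains the rounding argument and the proof of the theorem.

\section{From discrete to continuum}\label{sec:tiles}

The $TL^1$ distance \cite{GTS} between $f\in L^1(\nu)$ and $g\in L^1(\nu_n)$ is
\[
d_{TL^1}(f,g)=\inf_\pi\iint_{D\times D}\big(|x-y|+|f(x)-g(y)|\big)\rd\pi(x,y),
\]
where $\pi$ ranges over the probability measures with marginals $\nu$ and $\nu_n$.

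\begin{definition}\label{def:conv}
Partitions $\cY^n$ of $X_n$ converge in the $TL^1$ sense to a partition $\cA$ of $D$ if there are permutations $P_n$ of $\{1,\dots,R\}$ such that $d_{TL^1}(\one_{A_r},\one_{Y^n_{P_n(r)}})\to0$ for each $r$.
\end{definition}

A bounded Lipschitz domain satisfies a uniform interior cone condition. Since $\rho\ge\lambda$, there is therefore $c_0>0$ with
\begin{equation}\label{eq:ball}
\nu(B(x,s))\ge c_0s^d\qquad\text{for }x\in D,\ 0<s\le1.
\end{equation}
Set $\delta_n=\big(\log n/(n\veps_n^d)\big)^{1/(d+3)}$, so that $\delta_n\to0$. The next lemma, a form of \cite[Lemma 3.2]{MP} and \cite[Lemma 3.1]{CCS}, is all that we need to know about the sample.

\begin{lemma}[Tiles]\label{lem:tiles}
Almost surely, for all large $n$ there is a Borel partition $V_1,\dots,V_n$ of $D$, depending on $n$, such that for every $i$
\begin{equation}\label{eq:tiles}
V_i\subset B(\x_i,\delta_n\veps_n/2)
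\qquad\text{and}\qquad
1-\delta_n\le\frac1{n\,\nu(V_i)}\le1+\delta_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\delta_n\veps_n/4$. Fix a maximal $s$-separated subset of $D$ and divide $D$ into its Voronoi cells, breaking ties in a fixed order. The cell $Q$ with center $p$ satisfies $D\cap B(p,s/2)\subset Q\subset B(p,s)$. By \eqref{eq:ball}, for large $n$,
\[
n\delta_n^2\,\nu(Q)\ge c_08^{-d}\,\delta_n^{-1}\log n\ge9\log n .
\]
In particular there are at most $n$ cells. Chernoff's bound for the binomial variable $n\nu_n(Q)$ gives
\[
\mathbb P\big(|\nu_n(Q)-\nu(Q)|>\delta_n\nu(Q)\big)\le2e^{-n\delta_n^2\nu(Q)/3}\le2n^{-3}.
\]
By the union bound and the Borel--Cantelli lemma, almost surely $|\nu_n(Q)/\nu(Q)-1|\le\delta_n<1$ for all cells once $n$ is large. As $\nu$ has no atoms, we can split each $Q$ into $n\nu_n(Q)$ sets of equal $\nu$-measure and give one to each sample point in $Q$.
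\end{proof}

From now on we fix a sample for which the tiles exist, and take $n$ large. The \emph{lift} of $Y\subset X_n$ is $\hat Y=\bigcup_{\x_i\in Y}V_i$. By \eqref{eq:tiles},
\begin{equation}\label{eq:vol}
(1-\delta_n)\,\nu(\hat Y)\le\nu_n(Y)\le(1+\delta_n)\,\nu(\hat Y).
\end{equation}
Convergence of lifts implies $TL^1$ convergence, because for every Borel set $A\subset D$
\begin{equation}\label{eq:TL}
d_{TL^1}(\one_A,\one_Y)\le\nu(A\triangle\hat Y)+\delta_n(\veps_n+1+\operatorname{diam}D).
\end{equation}
Indeed, let $T$ map $V_i$ to $\x_i$. By \eqref{eq:tiles} the measure $\mu=\nu_n-(1-\delta_n)T_\sharp\nu$ is nonnegative, and it has mass $\delta_n$. The coupling $\pi=(1-\delta_n)(\mathrm{Id}\times T)_\sharp\nu+\nu\otimes\mu$ gives \eqref{eq:TL}.

\section{Continuum partitioning: total variation}\label{sec:TV}

For $u\in L^1(\nu)$ let
\[
TV(u)=\sup\Big\{\int_Du\operatorname{div}\Phi\rd x:\ \Phi\in C^1_c(D;\R^d),\ |\Phi|\le\rho^2\Big\},
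\]
and define $\cut_\rho(A,A^c)=TV(\one_A)$. Every finite scalar or vector Radon measure $\mu$ on $D$ satisfies
\begin{equation}\label{eq:dual}
\int_D\rho^2\rd|\mu|=\sup\Big\{\int_D\varphi\cdot\mathrm d\mu:\ \varphi\in C_c^1(D),\ |\varphi|\le\rho^2\Big\}.
\end{equation}
With $C_c$ in place of $C^1_c$ this is the usual dual formula. One passes to $C^1_c$ by multiplying $\varphi$ by a constant slightly less than $1$ and mollifying.

By the bounds on $\rho$, $TV(u)$ is finite exactly when $u\in BV(D)$, and then \eqref{eq:dual} gives $TV(u)=\int_D\rho^2\rd|Du|$. Slicing $D$ by parallel hyperplanes shows that $\inf F<\infty$. We use two textbook theorems for bounded Lipschitz domains.
\begin{itemize}
\item[\textbf{(E)}] Every $u\in BV(D)$ extends to a function in $BV(\R^d)$ with $|Du|(\partial D)=0$ \cite[Definition 3.20 and Proposition 3.21]{AFP}.
\item[\textbf{(C)}] A sequence with $\sup_n\big(\|v_n\|_{L^1(D)}+|Dv_n|(D)\big)<\infty$ has a subsequence converging in $L^1(D)$ to an element of $BV(D)$ \cite[Theorem 3.23]{AFP}.
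\end{itemize}

\section{Assumptions and statement of the main result}\label{sec:main}

As in \cite{GSBLB}, the kernel $\eta:[0,\infty)\to[0,\infty)$ is assumed to be
\begin{itemize}
\item[\textbf{(K1)}] positive and continuous at $0$,
\item[\textbf{(K2)}] non-increasing,
\item[\textbf{(K3)}] such that $\sigma_\eta:=\int_{\R^d}\eta(|z|)\,|z_1|\rd z$ is finite.
\end{itemize}

\begin{theorem}[Consistency of cuts]\label{thm:main}
Let $D$ and $\nu$ be as in Subsection \ref{sec:cont}, and assume \eqref{eq:b}, \eqref{eq:eps} and {\rm(K1)--(K3)}. Write $\C_n=\min F_n$ and $\C=\inf F$. Then $\C$ is attained, and the following statements hold almost surely.
\begin{itemize}
\item[(i)] $\displaystyle\lim_{n\to\infty}\frac{\C_n}{n^2\veps_n^{d+1}}=\frac{\sigma_\eta}2\,\C$.
\item[(ii)] Let $\cY^n$ minimize $F_n$ or, more generally, let $F_n(\cY^n)=\C_n+o(n^2\veps_n^{d+1})$. Then every subsequence of $(\cY^n)$ has a further subsequence that converges in the $TL^1$ sense to a minimizer of $F$.
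\item[(iii)] If the minimizer of $F$ is unique up to relabeling and null sets, then the whole sequence $(\cY^n)$ converges to it.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains both the two-way and the multiway theorem of \cite{GSBLB}. For $d\ge3$, condition \eqref{eq:eps} is the one assumed there. For $d=2$ it is the condition of \cite{MP}, which is weaker than the assumption $n\veps_n^2\gg(\log n)^{3/2}$ of \cite{GSBLB}. The 2014 preprint of \cite{GSBLB} prints $\sigma_\eta$ in (i). Since $\cut$ counts each edge once, the correct constant is $\sigma_\eta/2$, as in \cite[Theorem 2.1]{MP}.
\end{remark}

\section{Convergence of the nonlocal total variation}\label{sec:nonlocal}

This section is deterministic. Put $\rho=0$ outside $D$ and $\eta(t)=\eta(0)$ for $t<0$. For $u\in L^1(\nu)$ define
\[
TV_n^\pm(u)=\frac1{\veps_n^{d+1}}\iint\eta\Big(\frac{|x-y|}{\veps_n}\mp\delta_n\Big)|u(x)-u(y)|\rd\nu(x)\rd\nu(y).
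\]

\begin{proposition}\label{prop:nl}
The following statements hold, also when $n$ runs through a subsequence.
\begin{itemize}
\item[(i)] If $u\in BV(D)$, then $\limsup_nTV_n^+(u)\le\sigma_\eta TV(u)$.
\item[(ii)] If $u_n\to u$ in $L^1(\nu)$ and $u\in BV(D)$, then $\liminf_nTV_n^-(u_n)\ge\sigma_\eta TV(u)$.
\item[(iii)] If $\|u_n\|_{L^1(\nu)}+TV_n^-(u_n)$ is bounded, then a subsequence of $(u_n)$ converges in $L^1(\nu)$ to an element of $BV(D)$.
\end{itemize}
\end{proposition}

Results of this type are due to Bourgain, Brezis and Mironescu \cite{BBM}, D\'avila \cite{Davila} and Ponce \cite{Ponce}; the weighted version, without the shift $\delta_n$, is \cite[Theorem 4.1]{GTS}. The proof below combines known devices. We use (E) as in \cite{Davila,GTS}, and we fix a direction before applying Fatou's lemma, as in \cite{Gobbino}. For compactness we smooth at scale $\veps_n$, as in \cite{AB}, but with a normalized kernel like those used on closed manifolds in \cite{BIK,GMT}. The normalization makes the estimate valid up to $\partial D$.

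\begin{proof}
For $z\in\R^d$ let
\[
\Delta_n(u,z)=\int_{\R^d}\frac{|u(x+\veps_nz)-u(x)|}{\veps_n}\,\rho(x)\rho(x+\veps_nz)\rd x ,
\]
which does not depend on how $u$ is extended outside $D$. For $u\in BV(D)$ let $\Delta(u,z)=\int_D\rho^2\rd|z\cdot Du|$. Then
\begin{equation}\label{eq:dir}
TV_n^\pm(u)=\int\eta(|z|\mp\delta_n)\,\Delta_n(u,z)\rd z,
\qquad
\sigma_\eta TV(u)=\int\eta(|z|)\,\Delta(u,z)\rd z .
\end{equation}
The first identity is the substitution $y=x+\veps_nz$. For the second, write $Du=e\,|Du|$ with $|e|=1$ and use $\int\eta(|z|)|z\cdot e|\rd z=\sigma_\eta$. Since $\eta$ is monotone, $\eta(|z|\mp\delta_n)\to\eta(|z|)$ for almost every $z$.

\smallskip
\textbf{(i) Limsup inequality.} Extend $u$ by (E), fix $z$, and put $h=\veps_nz$. For $\varphi\in C_c^1(\R^d)$,
\begin{align*}
\int\varphi(x)\big(u(x+h)-u(x)\big)\rd x
&=-\int_0^1\!\!\int u(y)\,h\cdot\nabla\varphi(y-th)\rd y\rd t\\
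&=\int_0^1\!\!\int\varphi(y-th)\rd(h\cdot Du)(y)\rd t .
\end{align*}
The first and last expressions are integrals of $\varphi$ against finite measures, so they agree for all bounded Borel $\varphi$. Choosing $\varphi(x)=\rho(x)\rho(x+h)\operatorname{sgn}(u(x+h)-u(x))$ gives
\[
\Delta_n(u,z)\le\int_0^1\!\!\int\rho(y-t\veps_nz)\,\rho\big(y+(1-t)\veps_nz\big)\rd|z\cdot Du|(y)\rd t .
\]
The integrand is at most $\Lambda^2$. It tends to $\rho(y)^2$ for $y\notin\partial D$, hence $|Du|$-almost everywhere. Therefore
\[
\Delta_n(u,z)\le\Lambda^2|Du|(\R^d)\,|z|
\qquad\text{and}\qquad
\limsup_n\Delta_n(u,z)\le\Delta(u,z).
\]
By (K2), (K3) and polar coordinates, $|z|\,\eta(|z|-1)$ is integrable. The reverse Fatou lemma in \eqref{eq:dir} now gives (i).

\smallskip
\textbf{(ii) Liminf inequality.} Fix $z$ and $\varphi\in C_c^1(D)$ with $|\varphi|\le\rho^2$. On the support of $\varphi$ we have $\rho(x+\veps_nz)/\rho(x)\to1$ uniformly. Hence
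\begin{align*}
(1+o(1))\,\Delta_n(u_n,z)&\ge\int\varphi(x)\,\frac{u_n(x+\veps_nz)-u_n(x)}{\veps_n}\rd x\\
&=\int_Du_n(x)\,\frac{\varphi(x-\veps_nz)-\varphi(x)}{\veps_n}\rd x .
\end{align*}
The last integral tends to $-\int_Du\,z\cdot\nabla\varphi\rd x=\int_D\varphi\rd(z\cdot Du)$. Taking the supremum over $\varphi$ and using \eqref{eq:dual}, we get $\liminf_n\Delta_n(u_n,z)\ge\Delta(u,z)$. Fatou's lemma in \eqref{eq:dir} gives (ii).

\smallskip
\textbf{(iii) Compactness.} By (K1) there is $a>0$ with $\eta(2a)>0$. Put $s=a\veps_n$. For large $n$ we have $\eta(|x-y|/\veps_n+\delta_n)\ge\eta(2a)$ whenever $|x-y|<s$. Fix $\kappa\in C_c^1(B(0,1))$ with $\kappa\ge\one_{B(0,1/2)}$, and for $x\in D$ set
\[
p(x)=\int\kappa\Big(\frac{x-y}s\Big)\rd\nu(y),\qquad
k(x,y)=\frac1{p(x)}\,\kappa\Big(\frac{x-y}s\Big).
\]
Below, $C$ denotes constants independent of $n$. We have $p\ge c_0(s/2)^d$ by \eqref{eq:ball}, and $|\nabla p|\le Cs^{d-1}$. Thus
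\[
k+s|\nabla_xk|\le Cs^{-d}\,\one_{\{|x-y|<s\}}.
\]
Let $v_n(x)=\int k(x,y)u_n(y)\rd\nu(y)$. Since $\int k\rd\nu(y)=1$, and hence $\int\nabla_xk\rd\nu(y)=0$,
\begin{align*}
v_n(x)-u_n(x)&=\int k(x,y)\,\big(u_n(y)-u_n(x)\big)\rd\nu(y),\\
\nabla v_n(x)&=\int\nabla_xk(x,y)\,\big(u_n(y)-u_n(x)\big)\rd\nu(y).
\end{align*}
Integrating in $x$ yields
\[
s^{-1}\|v_n-u_n\|_{L^1(\nu)}+\|\nabla v_n\|_{L^1(\nu)}\le C\,TV_n^-(u_n).
\]
So $v_n-u_n\to0$ in $L^1(\nu)$, and (C) applies to $(v_n)$.
\end{proof}

\section{Consistency of two-way and multiway balanced cuts}\label{sec:proof}

\subsection{Outline of the proof}
We work with the rescaled cut and objective
\begin{gather*}
GTV_n(Y)=\frac1{n^2\veps_n^{d+1}}\sum_{i\ne j}w_{ij}\,|\one_Y(\x_i)-\one_Y(\x_j)|=\frac{2\,\cut(Y,Y^c)}{n^2\veps_n^{d+1}},\\
E_n(\cY)=\sum_{r=1}^R\frac{GTV_n(Y_r)}{b(\nu_n(Y_r))}=\frac{2F_n(\cY)}{n^2\veps_n^{d+1}} .
\end{gather*}
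Rounding a partition of $D$ will bound $\min E_n$ from above. Lifting a partition of $X_n$ will give compactness and the matching lower bound.

\subsection{Rounding and lifting}
The sample remains fixed. Let $\xi_1,\dots,\xi_n$ be independent auxiliary points, where $\xi_i$ has law $\nu$ conditioned on $V_i$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over these points only. The \emph{rounding} of a Borel set $A\subset D$ is the random set
\[
\check A=\{\x_i:\ \xi_i\in A\}\subset X_n .
\]
Both rounding and lifting take partitions to partitions, although a rounded part may be empty.

\begin{lemma}\label{lem:round}
For every Borel set $A\subset D$ and every $Y\subset X_n$,
\begin{align}
\mathbf E\,GTV_n(\check A)&\le(1+\delta_n)^2\,TV_n^+(\one_A),\label{eq:up}\\
GTV_n(Y)&\ge(1-\delta_n)^2\,TV_n^-(\one_{\hat Y}),\label{eq:low}\\
\mathbf E\,\big(\nu_n(\check A)-\nu(A)\big)^2&\le\delta_n^2+1/n.\label{eq:var}
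\end{align}
\end{lemma}

\begin{proof}
By independence,
\begin{equation}\label{eq:key}
\mathbf E\,GTV_n(\check A)=\frac1{\veps_n^{d+1}}\sum_{i\ne j}\frac{w_{ij}}{n^2\nu(V_i)\nu(V_j)}\iint_{V_i\times V_j}|\one_A(x)-\one_A(y)|\rd\nu(x)\rd\nu(y).
\end{equation}
For $x\in V_i$ and $y\in V_j$, \eqref{eq:tiles} and (K2) give
\[
(1-\delta_n)^2\,\eta\Big(\frac{|x-y|}{\veps_n}+\delta_n\Big)
\le\frac{w_{ij}}{n^2\nu(V_i)\nu(V_j)}
\le(1+\delta_n)^2\,\eta\Big(\frac{|x-y|}{\veps_n}-\delta_n\Big).
\]
The right inequality proves \eqref{eq:up}. If $A=\hat Y$, then $\check A=Y$, and the integrals over $V_i\times V_i$ omitted from \eqref{eq:key} vanish. So the left inequality proves \eqref{eq:low}. Finally, $\nu_n(\check A)$ is an average of $n$ independent indicators. Its variance is at most $1/n$, and its mean $\sum_i\nu(A\cap V_i)/(n\nu(V_i))$ is within $\delta_n$ of $\nu(A)$.
\end{proof}

\subsection{Upper bound}
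Fix $\cA$ with $F(\cA)<\infty$, and fix $\theta\in(0,1)$. Let $G_n$ be the event that
\[
b(\nu_n(\check A_r))\ge\theta\,b(\nu(A_r))\qquad\text{for }r=1,\dots,R.
\]
Since $b$ is continuous and $b(\nu(A_r))>0$, \eqref{eq:var} gives $\mathbf P(G_n)\to1$. On $G_n$ no $\check A_r$ is empty, because $b(0)=0$. The rounded partition is then admissible, so
\[
\theta\,\one_{G_n}\min E_n\le\sum_{r=1}^R\frac{GTV_n(\check A_r)}{b(\nu(A_r))}.
\]
Take expectations and apply \eqref{eq:up} and Proposition \ref{prop:nl}(i). This gives $\theta\limsup_n\min E_n\le\sigma_\eta F(\cA)$. As $\theta$ and $\cA$ were arbitrary,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\,\min E_n\le\sigma_\eta\,\C<\infty .
\end{equation}

\subsection{Compactness}
Let $\cY^n$ be as in Theorem \ref{thm:main}(ii), that is, $E_n(\cY^n)=\min E_n+o(1)$. Let $A_r^n$ be the lift of $Y_r^n$.

\begin{lemma}\label{lem:cpt}
Every subsequence has a further subsequence along which $\nu(A_r^n\triangle A_r)\to0$ for all $r$, where $\cA=(A_1,\dots,A_R)$ is a partition of $D$ with $\one_{A_r}\in BV(D)$ and $\nu(A_r)>0$.
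\end{lemma}

\begin{proof}
By \eqref{eq:limsup}, $E_n(\cY^n)$ is bounded. By \eqref{eq:low}, \eqref{eq:b} and \eqref{eq:vol},
\[
(1-\delta_n)^2\,TV_n^-(\one_{A_r^n})\le E_n(\cY^n)\,b(\nu_n(Y_r^n))\le C\,\nu(A_r^n).
\]
So Proposition \ref{prop:nl}(iii) applies both to $\one_{A_r^n}$ and to the normalized indicators $f_r^n=\one_{A_r^n}/\nu(A_r^n)$, a device taken from \cite{GSBLB}. Along a further subsequence, $\one_{A_r^n}\to\one_{A_r}\in BV(D)$ and $f_r^n\to f_r$ in $L^1(\nu)$ for all $r$. Here we used that an $L^1$ limit of indicators is an indicator. Since $\sum_r\one_{A_r}=1$ almost everywhere, the sets $A_r$ form a partition after a change on a null set. Finally,
\[
1=\int_{A_r^n}f_r^n\rd\nu\longrightarrow\int_{A_r}f_r\rd\nu ,
\]
so $\nu(A_r)>0$.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm:main}}
Consider a subsequence given by Lemma \ref{lem:cpt}. Along it, $\cY^n\to\cA$ in the $TL^1$ sense by \eqref{eq:TL}, and $b(\nu_n(Y_r^n))\to b(\nu(A_r))>0$ by \eqref{eq:vol}. Proposition \ref{prop:nl}(ii), \eqref{eq:low} and \eqref{eq:limsup} give, along this subsequence,
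\[
\sigma_\eta\,\C\le\sigma_\eta F(\cA)\le\liminf E_n(\cY^n)\le\limsup E_n(\cY^n)\le\sigma_\eta\,\C .
\]
Since $\sigma_\eta>0$, the partition $\cA$ minimizes $F$. This proves (ii) and shows that $\C$ is attained. It also shows that every subsequence of $\min E_n=2\C_n/(n^2\veps_n^{d+1})$ has a further subsequence tending to $\sigma_\eta\C$, which proves (i).

If $\cA^*$ is the unique minimizer, then by (ii) every subsequence of the numbers
\[
\min_P\max_r\,d_{TL^1}\big(\one_{A_r^*},\one_{Y^n_{P(r)}}\big),
\]
where $P$ ranges over permutations, has a further subsequence tending to $0$. Hence these numbers tend to $0$, which is (iii). \qed

\end{document}
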